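# Minimal Field Content for Massive Higher-Spin Lagrangians

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariant Lagrangians for massive particles of spin $s\ge2$ contain auxiliary fields. Singh and Hagen found a set of such fields that works for every $s$, but their construction does not say which other sets work, or which is the smallest. In this work, we answer both questions for bosonic, reflection-invariant Lagrangians without gauge symmetry, in every dimension $d\ge4$. We first characterize the ghost-free massive spectra that a given collection of tensor fields can carry. We then prove that the Singh–Hagen fields are the unique smallest choice for second-order Lagrangians. If higher derivatives are allowed, one auxiliary field suffices for every $s$. We construct a local, ghost-free Lagrangian for a single double-traceless tensor, and show that no smaller field content is possible.

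| Spin | $2$ | $3$ | $4$ | $10$ | $s$ |
|---|---|---|---|---|---|
| Second order | 10 | 21 | 39 | 406 | $(s+1)^2+\frac16(s-1)s(2s-1)$ |
| Any order | 10 | 20 | 34 | 202 | $2s^2+2$ |

*Table 1: The least number of real field components in a Lagrangian for one massive spin-$s$ particle in four dimensions (Theorems 5 and 6).*

## 1 Introduction

A free boson of mass $m$ and spin $s$ is described by a symmetric traceless tensor $\phi$ of rank $s$ that satisfies
$$(\Box+m^2)\phi=0,\qquad \operatorname{div}\phi=0. \tag{1}$$
Fierz & Pauli (1939) observed that deriving these equations from an action requires further fields, which vanish on shell. Singh & Hagen (1974) carried this out for all $s$, with traceless tensors of ranks $s-2,s-3,\dots,0$.

This tower has been the standard choice since then, and it is sometimes called minimal (Šijački, 1998). However, we know of no proof of minimality for general $s$, and of no criterion that decides whether a given set of fields is sufficient. The fields may have any symmetry type and multiplicity, and the Lagrangian may have any order, so no fixed ansatz can settle these questions.

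We approach them through the steerable partial differential operators (PDOs) that Jenner & Weiler (2022) developed for neural networks. Their key idea is that equivariant PDOs are equivariant matrices of polynomials, and that an equivariant function on the sphere becomes such a matrix after multiplication by a suitable power of the radius. For a field equation, this means that different spins can be treated independently beyond some finite order in the momentum. Locality therefore restricts only finitely many Taylor coefficients. We show that the spectrum feels this restriction only through their traces.

Our main results are the following:

- We characterize the ghost-free massive spectra of Lagrangians on an arbitrary collection of tensor fields. For one particle, the criterion is a single linear condition.
- We give a local Lagrangian for spin $s$ with one auxiliary field, and prove that its field content is the unique smallest one.
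- We prove that the Singh–Hagen content is the unique smallest one at second order, even when tensors of mixed symmetry are allowed.

### 1.1 Related work

**Lagrangians for massive fields.** The Singh–Hagen Lagrangian extends to all dimensions by reduction of the massless theory of Fronsdal (1978); see Rahman & Taronna (2015) and Lindwasser (2023). Delplanque (2024) revisits the Singh–Hagen procedure. Francia (2007) works with a single unconstrained tensor, but his Lagrangians are non-local. Ochirov & Skvortsov (2022) avoid auxiliary fields in four dimensions by using chiral fields, at the cost of manifest reality and parity. Our Lagrangians are real, local and reflection-invariant.

**Invariant wave equations.** Splitting a wave operator into spin blocks is classical (Gelfand & Yaglom, 1948; Wightman, 1978). Mathews et al. (1982) study restrictions on the representations in first-order equations. Our lower bounds use the degree of the propagator, whose relation to the spin goes back to Umezawa & Visconti (1956). We apply this degree count to every subset of the lower spins, which is what makes it sharp.

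**Equivariant polynomial matrices.** Our existence proof patches a formal solution at zero momentum to a solution away from the light cone. Kraft & Schwarz (1992) use this kind of patching to classify equivariant vector bundles over representations with a one-dimensional quotient.

## 2 Lagrangians as steerable PDOs

Let $d\ge4$, let $\eta$ have signature $(+,-,\dots,-)$, and let $G=\mathrm O(1,d-1)$. We fix a timelike unit vector $e$, with stabilizer $H=\mathrm O(d-1)$, and write $t=\eta(x,x)$.

A *field* is a real irreducible tensor representation $V_\lambda$ of $G$. It is labeled by a Young diagram whose first two columns contain at most $d$ boxes in total. This includes pseudotensors. A *field content* is a sum $V=\bigoplus_{a=1}^N V_{\lambda^{a}}$, with representation $\rho$.

A *spin* $\tau$ is an irreducible representation of $H$, labeled in the same way with $d-1$ in place of $d$. By the branching rule (Proctor, 1994), $V_\lambda$ contains $\tau$ once if
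$$\lambda_1\ge\tau_1\ge\lambda_2\ge\tau_2\ge\cdots,$$
and does not contain it otherwise. We write $N_\tau$ for the number of fields in $V$ that contain $\tau$. The space $V_l$ of symmetric traceless tensors of rank $l$ contains the spins $(0),\dots,(l)$.

### 2.1 Spin blocks

We raise indices with $\eta$. A constant-coefficient operator $P(\partial)$ is covariant exactly when its symbol satisfies the steerability constraint (Jenner & Weiler, 2022),
$$P(gx)=\rho(g)P(x)\rho(g)^{-1}\qquad\text{for all } g\in G .$$
Let $\Lambda$ be the graded algebra of real polynomial solutions. The symbol of $\Box$ is $t$.

Contraction with $\eta$ gives an invariant form $\langle v,w\rangle=(v,\theta w)$ on $V$. Here $(\cdot,\cdot)$ is the Euclidean inner product and $\theta\in H$ is the spatial inversion, which acts on spin $\tau$ by $(-1)^{|\tau|}$. Let $P^*$ be the formal adjoint for $\langle\cdot,\cdot\rangle$. A *Lagrangian* on $V$ is an expression
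$$\mathcal L=-\tfrac12\langle\Phi,P(\partial)\Phi\rangle,\qquad P=P^*\in\Lambda .$$
Its *order* is the degree of $P$.

The matrix $P(re)$ commutes with $H$. After choosing isometric embeddings of the spins in the fields, it is therefore given by one real $N_\tau\times N_\tau$ polynomial matrix $P_\tau(r)$ for each spin. These *spin blocks* determine $P$, because the orbit of the line $\mathbb Re$ has interior points. They satisfy $(P^*)_\tau(r)=P_\tau(-r)^T$.

Since $-1\in G$, the $(a,a')$ entry of a block is an even or odd polynomial according to the parity of $|\lambda^a|+|\lambda^{a'}|$. Let $\Gamma\supseteq\Lambda$ be the algebra of all families of blocks with this property.

**Definition.** A *spectrum* is a finite list of masses and spins $(m_\alpha,\sigma_\alpha)$ with $m_\alpha>0$. A Lagrangian *has* this spectrum if for every spin $\tau$,
$$\det P_\tau(r)=c_\tau\prod_{\alpha:\ \sigma_\alpha=\tau}(r^2+m_\alpha^2),\qquad c_\tau\neq0. \tag{2}$$
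It is *ghost-free* if the Hermitian matrices $K_\tau(\omega)=(-1)^{|\tau|}P_\tau(i\omega)$ have the following property: for all $\omega>0$, the derivative $K_\tau'(\omega)$ is negative definite on $\ker K_\tau(\omega)$.

The second condition is the usual sign condition on the residues of the propagator. For the Klein–Gordon field, $K=m^2-\omega^2$.

If the spectrum is a single pair $(m,\sigma)$, we say that the Lagrangian *describes* this particle. Then (2) says exactly that the spatially constant solutions form one multiplet of spin $\sigma$, oscillating with frequency $m$. This holds whenever the field equations are equivalent to (1) together with the vanishing of all other fields. Conversely, (2) gives $\det P(x)=c\,(t+m^2)^{\dim\sigma}$, so there are no plane waves off the mass shell, even at null or complex momenta.

### 2.2 Transferring spin blocks to PDOs

The following is the Lorentzian form of the transfer principle of Jenner and Weiler. Both results of this subsection are proved in Appendix A.

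**Lemma 1.** *For each $V$ there is an integer $M$ such that every element of $\Gamma$ whose entries are divisible by $r^M$ belongs to $\Lambda$.*

At low orders, the blocks are not independent. A steerable PDO from $V_\lambda$ to itself that is homogeneous of degree $2n$ has scalar blocks $f(\tau)r^{2n}$. Let $F_n(\lambda)$ be the space of the resulting functions $f$, extended by zero to the spins that $V_\lambda$ does not contain. Multiplication by $t$ shows that $F_n(\lambda)\subseteq F_{n+1}(\lambda)$.

To describe these spaces, put $h=\lfloor (d-1)/2\rfloor$. Let $(\nu_1,\dots,\nu_h)$ be a highest weight of $\tau$ under $\mathrm{SO}(d-1)$, and let $\ell_q=\nu_q+\frac{d-1}2-q$. Let $z_q(\tau)$ be the $q$-th elementary symmetric polynomial in $\ell_1^2,\dots,\ell_h^2$.

**Proposition 2.** *Suppose that $\lambda$ does not have exactly $d/2$ rows. On the spins of $V_\lambda$, the space $F_n(\lambda)$ consists of the polynomials of degree at most $n$ in $z_1,\dots,z_h$. In particular, for $V_l$ it consists of the polynomials of degree at most $n$ in*
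$$C_j=j(j+d-3).$$

The excluded fields are those that split into self-dual and anti-self-dual parts over $\mathbb C$. All theorems below allow these fields as well.

## 3 Spectra of local Lagrangians

### 3.1 The sum rules

We set $T_n(V)=\sum_aF_n(\lambda^a)$ and write $\delta_\sigma$ for the indicator function of the spin $\sigma$.

**Theorem 3.** *A field content $V$ admits a ghost-free Lagrangian with spectrum $(m_\alpha,\sigma_\alpha)$ if and only if both of the following conditions hold.*

1. *For all $n\ge1$, the function $\mu_n=\sum_\alpha m_\alpha^{-2n}\,\delta_{\sigma_\alpha}$ lies in $T_n(V)$.*
2. *There is a splitting $V=V^{0}\oplus V^{1}$ into subrepresentations such that every spin $\tau$ occurs in $V^{|\tau|\bmod 2}$ at least as often as in the spectrum.*

By Lemma 1, only finitely many $n$ need to be checked. For one particle, a single condition remains.

**Corollary 4.** *A field content $V$ admits a Lagrangian describing $(m,\sigma)$ if and only if*
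$$\delta_\sigma\in T_1(V). \tag{3}$$
*In this case the Lagrangian can be chosen ghost-free. One can also prescribe any field that contains $\sigma$, and arrange that all other fields vanish on shell.*

Thus the existence of a Lagrangian of any order is decided by the second-order operators on the individual fields. Repeating a field never helps. The proofs are in Appendix B.

### 3.2 Examples

First take $V=V_s$ with $s\ge2$. The function $\mu_1$ must be nonnegative and affine in $C_j$. By condition 2, it vanishes for all even $j$ or for all odd $j$, and so it is zero. Hence a single traceless tensor of rank at least two carries no nonempty ghost-free massive spectrum, at any order.

Next take $V=V_s\oplus V_{s-2}$, and put
$$\xi_j=\frac{C_j-C_{s-1}}{C_s-C_{s-1}} .$$
Then $\delta_{(s)}=\xi\cdot1_{j\le s}-\xi\cdot1_{j\le s-2}$, so (3) holds for every $s\ge 2$.

Finally, let $\sigma$ be any spin. Let $V$ be the sum of the fields $V_\lambda$ where $\lambda$ is obtained from $\sigma$ by removing at most one box from each row. The Pieri rules and the identity $\sum_q(-1)^qe_qh_{n-q}=\delta_{n0}$ for symmetric functions give
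$$\delta_\sigma(\tau)=\sum_\lambda(-1)^{|\sigma|-|\lambda|}\,1_{\tau\subset V_\lambda}.$$
Each indicator function on the right comes from the operator $\Box$, so (3) holds. A particle whose diagram has $q$ rows therefore needs at most $2^q$ fields, however long the rows are.

## 4 Minimal field content

In this section $s\ge2$, and "spin $s$" means the diagram $(s)$.

### 4.1 Lagrangians of arbitrary order

The second example can be made explicit. Let $\phi\in V_s$ and $\chi\in V_{s-2}$. By Proposition 2, each of these fields carries a second-order operator $X$ with blocks $X_j=-\xi_jr^2/m^2$. In Appendix C, we construct an operator $B:V_s\to V_{s-2}$ with blocks $B_j=X_j^{s-1}$ for $j\le s-2$. We define
$$P=(-1)^s\begin{pmatrix}1-X&B^*\\ B&-(1+X+\dots+X^{2s-3})\end{pmatrix}. \tag{4}$$
The block of spin $s$ is $(-1)^s(1+r^2/m^2)$, and the block of spin $s-1$ is $(-1)^s$. Every other block has determinant
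$$-(1-X_j^{2s-2})-X_j^{2s-2}=-1 .$$

**Theorem 5.** *The operator (4) defines a ghost-free Lagrangian of order $4s-6$ whose field equations are equivalent to (1) and $\chi=0$. Conversely, if a Lagrangian of any order on $V$ describes a particle of spin $s$, then*
$$\dim V\ge\dim V_s+\dim V_{s-2},$$
*with equality only for $V\cong V_s\oplus V_{s-2}$.*

The pair $(\phi,\chi)$ is one double-traceless symmetric tensor. So the field that Fronsdal used for massless particles also suffices for massive ones.

### 4.2 Lagrangians of second order

Let $V_{\rm SH}=V_s\oplus V_{s-2}\oplus V_{s-3}\oplus\dots\oplus V_0$. The Singh–Hagen Lagrangian is a second-order Lagrangian on $V_{\rm SH}$ that describes spin $s$.

**Theorem 6.** *If a Lagrangian of order at most two on $V$ describes a particle of spin $s$, then $\dim V\ge\dim V_{\rm SH}$, with equality only for $V\cong V_{\rm SH}$.*

One can also count fields instead of components. This gives a general trade-off between fields and derivatives.

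**Proposition 7.** *If a Lagrangian of order $p$ with $N$ fields describes $(m,\sigma)$, then $p\,(N-1)\ge2\sigma_1-2$.*

For $p=2$ this gives $N\ge s$, which $V_{\rm SH}$ attains. For $N=2$ it gives $p\ge2s-2$, so the order of (4) is within a factor of two of the best possible. The lower bounds are proved in Appendices D–F.

## 5 Conclusion

We have characterized the tensor fields on which a given ghost-free massive spectrum can be realized locally. For one particle of spin $s$, the Singh–Hagen tower is optimal at second order, while locality alone requires just one auxiliary field.

We assumed flat space, invariance under reflections, and the absence of gauge symmetry, and we did not treat fermions. For $s\ge3$, we also did not determine the least possible order on $V_s\oplus V_{s-2}$, which lies between $2s-2$ and $4s-6$.

## References

- W. Delplanque. All actions for free massive higher-spin fields. arXiv:2411.03463, 2024.
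- M. Fierz and W. Pauli. On relativistic wave equations for particles of arbitrary spin in an electromagnetic field. *Proc. R. Soc. A* 173, 1939.
- D. Francia. Geometric Lagrangians for massive higher-spin fields. arXiv:0710.5378, 2007.
- C. Fronsdal. Massless fields with integer spin. *Phys. Rev. D* 18, 1978.
- I. M. Gelfand and A. M. Yaglom. General relativistically invariant equations and infinite-dimensional representations of the Lorentz group. *Zh. Eksp. Teor. Fiz.* 18, 1948.
- E. Jenner and M. Weiler. Steerable partial differential operators for equivariant neural networks. *ICLR*, 2022.
- H. Kraft and G. W. Schwarz. Reductive group actions with one-dimensional quotient. *Publ. Math. IHÉS* 76, 1992.
- L. W. Lindwasser. Covariant actions and propagators for all spins, masses, and dimensions. arXiv:2307.11750, 2023.
- P. M. Mathews, B. Vijayalakshmi and M. Sivakumar. On the admissible Lorentz group representations in unique-mass, unique-spin relativistic wave equations. *J. Phys. A* 15, 1982.
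- A. Molev and M. Nazarov. Capelli identities for classical Lie algebras. *Math. Ann.* 313, 1999.
- A. Ochirov and E. Skvortsov. Chiral approach to massive higher spins. *Phys. Rev. Lett.* 129, 2022.
- R. A. Proctor. Young tableaux, Gelfand patterns, and branching rules for classical groups. *J. Algebra* 164, 1994.
- R. Rahman and M. Taronna. From higher spins to strings: a primer. arXiv:1512.07932, 2015.
- Dj. Šijački. World spinors revisited. arXiv:gr-qc/9804038, 1998.
- L. P. S. Singh and C. R. Hagen. Lagrangian formulation for arbitrary spin. I. The boson case. *Phys. Rev. D* 9, 1974.
- H. Umezawa and A. Visconti. Commutation relations and relativistic wave equations. *Nucl. Phys.* 1, 1956.
- H. Weyl. *The Classical Groups*. Princeton University Press, 1939.
- A. S. Wightman. Invariant wave equations: general theory and applications to the external field problem. *Lecture Notes in Physics* 73, 1978.

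# Supplementary material

## A Proofs for spin blocks

**Proof of Lemma 1.** The algebra $\Gamma$ is spanned by the elements $r^pE$, where $E:V_{\lambda^{a'}}\to V_{\lambda^a}$ is a matrix unit in one block and $p\equiv|\lambda^a|+|\lambda^{a'}|\pmod 2$.

The map $E$ commutes with $H$, and hence with its complexification. Therefore $g\mapsto\rho(g)E\rho(g)^{-1}$ descends to a regular equivariant map on the quadric
$$\{t=1\}=\mathrm O(d,\mathbb C)/\mathrm O(d-1,\mathbb C).$$
Extend it to a polynomial on $\mathbb C^d$, average over a maximal compact subgroup, and take the real part. This gives a steerable PDO $V_{\lambda^{a'}}\to V_{\lambda^a}$ whose value at $e$ is $E$.

Its homogeneous components are steerable, and their degrees have the parity of $p$. Multiplying them by powers of $t$ realizes $r^pE$ for all large $p$ of this parity. There are only finitely many $E$. ∎

**Proof of Proposition 2.** We may work over $\mathbb C$, with an orthonormal basis $e_1,\dots,e_d=e$. By assumption, $V_\lambda$ is irreducible under $\mathfrak g=\mathfrak{so}(d,\mathbb C)$, so $U(\mathfrak g)\to\operatorname{End}V_\lambda$ is surjective. By complete reducibility, every steerable PDO on $V_\lambda$ is the image of an element of
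$$\mathcal A=(\mathbb C[x]\otimes U(\mathfrak g))^{\mathrm O(d,\mathbb C)}$$
of the same degree in $x$.

Let $\mathbf J=\sum_{u<v}e_u\wedge e_v\otimes J_{uv}$, where $J_{uv}$ are the standard generators. For $0\le q\le h$, let $W_q\in\mathcal A$ be the sum of the squares of the components of $x\wedge\mathbf J^{\wedge q}/q!$. Each $W_q$ is homogeneous of degree two in $x$.

For the Poincaré–Birkhoff–Witt filtration, $\operatorname{gr}\mathcal A$ is the algebra of invariants of a vector $x$ and a skew matrix $Y$. By the first fundamental theorem (Weyl, 1939), it is generated by the functions $\operatorname{tr}Y^p$ and $x^TY^px$. The symbols $\overline W_q$ satisfy
$$\sum_q\overline W_q\,\zeta^{d-1-2q}=\det(\zeta-Y)\;x^T(\zeta-Y)^{-1}x .$$
Indeed, both sides are invariant and quadratic in $x$, and at $x=e$ both equal the characteristic polynomial of the compression of $Y$ to $e^\perp$.

Dividing by $\det(\zeta-Y)$ and expanding in $\zeta^{-1}$ shows that the $\overline W_q$ and the traces generate $\operatorname{gr}\mathcal A$. So $\mathcal A$ is generated by the $W_q$ and by central elements of $U(\mathfrak g)$, which act as scalars. It follows that $F_n(\lambda)$ is spanned by products of $n$ eigenvalue functions of the $W_q(e)$.

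Finally, $W_q(e)$ is the sum of the squared Pfaffians of the principal $2q\times2q$ submatrices of $(J_{uv})_{u,v<d}$. Molev & Nazarov (1999) show that this element is central in $U(\mathfrak{so}(d-1))$, and that its eigenvalue is, up to sign, the $q$-th factorial elementary symmetric polynomial in $\ell_1^2,\dots,\ell_h^2$. That polynomial equals $z_q$ plus a linear combination of $1,z_1,\dots,z_{q-1}$. Hence the eigenvalue functions of $W_0(e),\dots,W_h(e)$ span the affine functions of $z_1,\dots,z_h$.

For $\tau=(j)$, only $\ell_1^2=C_j+\text{const}$ varies, which gives the last claim. ∎

## B Proof of the sum rules

### B.1 Necessity

By (2), $P(0)$ is an invertible element of $\Lambda$. The homogeneous components of the formal series $L=\log(P(0)^{-1}P)$ lie in $\Lambda$, and
$$\operatorname{tr}L_\tau(r)=\log\frac{\det P_\tau(r)}{\det P_\tau(0)}=\sum_{n\ge1}\frac{(-1)^{n-1}}n\,\mu_n(\tau)\,r^{2n}.$$
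The trace involves only the components of $L$ that map a field to itself. Therefore $\mu_n\in T_n(V)$. This argument does not use ghost-freeness.

The matrix $P(0)$ is a self-adjoint intertwiner. After an orthogonal change of basis among isomorphic fields, it acts on each field by a nonzero real scalar. Let $V^0$ and $V^1$ be the sums of the fields where this scalar is positive and negative, respectively. The number of positive eigenvalues of $K_\tau(0)$ is then the multiplicity of $\tau$ in $V^{|\tau|\bmod2}$.

The eigenvalues of $K_\tau(\omega)$ can be chosen analytic in $\omega$. By ghost-freeness, each has negative derivative at every positive zero. So each has at most one positive zero, this zero is simple, and it can occur only if the eigenvalue is positive at $\omega=0$. Comparing with (2) gives condition 2.

### B.2 Sufficiency

**A model with the right spectrum.** Put $\epsilon_a=1$ for the fields in $V^0$ and $\epsilon_a=-1$ for those in $V^1$. By condition 2, we can assign to each particle $\alpha$ a field $a(\alpha)$ in $V^{|\sigma_\alpha|\bmod2}$ that contains $\sigma_\alpha$, using different fields for particles of equal spin.

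Let $E_\tau$ be diagonal. Its entry at $a$ is $\epsilon_a(1+r^2/m_\alpha^2)$ if $(a,\tau)=(a(\alpha),\sigma_\alpha)$ for some $\alpha$, and $\epsilon_a$ otherwise. Then $E\in\Gamma$ is self-adjoint, satisfies (2) and is ghost-free. It need not lie in $\Lambda$.

**A formal local solution.** By condition 1, there are steerable PDOs $Y_{a,n}$ on $V_{\lambda^a}$, homogeneous of degree $2n$, whose eigenvalue functions sum over $a$ to $\mu_n$. The formal series
$$Z=\bigoplus_a\epsilon_a\exp\Big(\sum_{n\ge1}\frac{(-1)^{n-1}}nY_{a,n}\Big)$$
has all its homogeneous components in $\Lambda$. Its blocks are diagonal, and they satisfy $Z_\tau(0)=E_\tau(0)$ and $\det Z_\tau=\det E_\tau$. Taking square roots, we obtain
$$Z_\tau=\widehat U_\tau E_\tau\widehat U_\tau ,$$
where $\widehat U_\tau$ is diagonal, has entries in $1+r^2\mathbb R[[r^2]]$, and has determinant one.

**Patching.** Each $\widehat U_\tau$ is a product of matrices that equal $\operatorname{diag}(u,u^{-1})$ in two positions $a,a'$ and the identity elsewhere, with $u\in1+r^2\mathbb R[[r^2]]$. Let $g=\prod_\alpha(r^2+m_\alpha^2)$. By the Chinese remainder theorem, there are even polynomials $u_1,u_2$ with
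$$u_1\equiv u,\quad u_2\equiv u^{-1}\pmod{r^{2M+2}},\qquad u_1\equiv u_2\equiv1\pmod{g^2}.$$
Choose $p\in\{M,M+1\}$ with the parity of $|\lambda^a|+|\lambda^{a'}|$, and replace $\operatorname{diag}(u,u^{-1})$ by
$$\begin{pmatrix}u_1&r^pg\\ (u_1u_2-1)/(r^pg)&u_2\end{pmatrix}.$$
This matrix is polynomial, has the required parities, and has determinant one. Multiplying these matrices gives $U\in\Gamma$ with
$$\det U_\tau=1,\qquad U\equiv\widehat U\pmod{r^M},\qquad U\equiv1\pmod g .$$

Set $P=U^*EU$. Then $P\equiv Z\pmod{r^M}$, so $P$ differs from a truncation of $Z$ by an element of $\Gamma$ that is divisible by $r^M$. Lemma 1 gives $P\in\Lambda$. Moreover, $P^*=P$ and $\det P_\tau=\det E_\tau$. The matrices $K_\tau(\omega)$ of $P$ and $E$ are congruent under $U_\tau(i\omega)$, and so are their derivatives restricted to the kernels. Hence $P$ is ghost-free. This proves Theorem 3. ∎

### B.3 One particle

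**Lemma 8.** *Suppose that a Lagrangian of order at most $p$ describes $(m,\sigma)$. Then $Q=(t+m^2)P^{-1}$ lies in $\Lambda$, and:*

1. *For $\tau\ne\sigma$, we have $Q_\tau(im)=0$ and $\deg Q_\tau\le p(N_\tau-1)+2$.*
2. *We have $\deg Q_\sigma\le p(N_\sigma-1)$, and $Q_\sigma(im)$ has a nonzero diagonal entry.*

We call the field belonging to such an entry a *carrier*.

**Proof.** By (2) and Cramer's rule, the blocks of $Q$ are polynomials with the stated degrees and zeros. So $t^MQ\in\Lambda$ by Lemma 1. Since $\det P=c\,(t+m^2)^{\dim\sigma}$, we also have $(t+m^2)^{\dim\sigma}Q\in\Lambda$. These two multipliers are coprime in $\mathbb R[t]$, hence $Q\in\Lambda$.

The Hermitian matrix $P_\sigma(im)$ has corank one, because $\det P_\sigma$ has a simple zero at $im$. Its adjugate is thus Hermitian of rank one, and has a nonzero diagonal entry. ∎

**Proof of Corollary 4.** Necessity was shown in Appendix B.1. If (3) holds, then condition 1 follows from $T_1(V)\subseteq T_n(V)$, and condition 2 holds with $V^{|\sigma|\bmod 2}=V$. We apply Appendix B.2 and assign the particle to the prescribed field.

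Let $\pi$ be the projection onto the other fields. Since $U(im)=1$, it annihilates $\ker P(ime)$. As $PQ=t+m^2$, we get $\pi Q(ime)=0$. By covariance, $\pi Q$ vanishes on the complex quadric $t=-m^2$, and so it is divisible by $t+m^2$. Thus $\pi P^{-1}$ is a polynomial, and $P(\partial)\Phi=0$ implies $\pi\Phi=0$. ∎

## C The Lagrangian with one auxiliary field

We prove the first half of Theorem 5.

The operator $\operatorname{div}^2:V_s\to V_{s-2}$ has blocks $\beta_jr^2$. We claim that $\beta_j\ne0$ for all $j\le s-2$. Identify traceless tensors with harmonic polynomials in $y$. The adjoint of the symbol at $e$ sends $f$ to the harmonic part of $\eta(e,y)^2f$. If this part vanishes, then the irreducible polynomial $\eta(y,y)$ divides $f$, and so $f=0$. The symbol is therefore surjective, which proves the claim.

By Proposition 2 and Lagrange interpolation, $F_{s-2}((s-2))$ contains every function on the $s-1$ spins of $V_{s-2}$. So there is a steerable PDO $Y$ on $V_{s-2}$ with blocks $X_j^{s-1}/(\beta_jr^2)$. We set $B=Y\operatorname{div}^2$.

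The operator (4) is self-adjoint and has order $4s-6$. We computed its determinants in Section 4.1. It is ghost-free because $K_{(s)}=1-\omega^2/m^2$.

Comparing blocks, and using $X_{s-1}=0$, we find
$$BX=XB,\qquad BB^*=X^{2s-2},\qquad \operatorname{div}B^*B=\operatorname{div}X^{2s-2}.$$
Furthermore, $X+\Box/m^2$ is a multiple of $\operatorname{div}^*\operatorname{div}$ on $V_s$. Indeed, both have nonzero eigenvalue functions that are affine in $C_j$ and vanish at $j=s$.

The field equations are
$$(1-X)\phi+B^*\chi=0,\qquad B\phi-(1+X+\dots+X^{2s-3})\chi=0 .$$
Apply $B$ to the first and $1-X$ to the second, and subtract. This gives $\chi=0$. It follows that $X\phi=\phi$ and $B\phi=0$, and hence
$$\operatorname{div}\phi=\operatorname{div}X^{2s-2}\phi=\operatorname{div}B^*B\phi=0 .$$
On divergence-free fields, $B=0$ and $1-X=1+\Box/m^2$. This gives (1), and it also proves the converse implication. ∎

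## D Fields with two rows

By the branching rule, a field contains the spin $(j)$ exactly when its diagram is $(l,k)$ with $l\ge j\ge k\ge0$. We collect the facts about these fields that the lower bounds need.

Let $w_j$ be the dimension of the spin $(j)$. It increases strictly with $j$, and $\dim V_l=w_0+\dots+w_l$. We put $V_{-1}=0$.

A set of spins of $V_\lambda$ is a *line* if it has an injective real coordinate in which, for every $n$, each $f\in F_n(\lambda)$ is a polynomial of degree at most $n$.

### D.1 Dimension at least five

**Lemma 9.** *Let $d\ge5$ and $l\ge s\ge k\ge0$. In $V_{(l,k)}$, the set $\{(j):k\le j\le l\}$ is a line with coordinate $C_j$, and $\{(s,b):0\le b\le k\}$ is a line. Moreover,*
$$\dim V_{(l,k)}\ge\dim V_s+(2s-2k+1)\dim V_{k-1}. \tag{5}$$

**Proof.** The first two claims follow from Proposition 2, since each $z_q$ is affine in $\ell_1^2$ and affine in $\ell_2^2$.

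For $b\ge1$, the spin $(j,b)$ has dimension at least $2w_{j-b}$. If $d=5$, its dimension is $2(j+b+1)(j-b+1)$, while $w_{j-b}=(j-b+1)^2$. If $d\ge6$, we use Weyl's dimension formula. Adding the dominant weight $b(\varepsilon_1+\varepsilon_2)$ to $(j-b)\varepsilon_1$ decreases no factor. It at least doubles the factor of the root $\varepsilon_2$ if $d=6$, and that of $\varepsilon_2-\varepsilon_3$ if $d\ge7$.

Summing over the spins $(j,b)$ with $k\le j\le s$ and $0\le b\le k$, and using $w_{j-b}\ge w_{k-b}$, gives
$$\dim V_{(l,k)}\ge\sum_{j=k}^sw_j+2(s-k+1)\sum_{j<k}w_j .$$
This is (5). ∎

### D.2 Dimension four

For $d=4$, we have $w_j=2j+1$. We write $\bar\tau=\tau\otimes\det$. The fields are $V_l$, $V_l\otimes\det$, and $V_{(l,k)}$ with $1\le k\le l$. We say that the first two kinds have *level* $0$ and the third has level $k$.

The field $V_{(l,k)}$ contains $(j)$ and $\overline{(j)}$ for $k\le j\le l$. As a complex representation of $\mathfrak{sl}_2\oplus\mathfrak{sl}_2$, it is $(A,A')\oplus(A',A)$, with $A=(l+k)/2$ and $A'=(l-k)/2$. The fields of level $0$ are $(l/2,l/2)$.

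**Lemma 10.** *Let $d=4$.*

1. *A steerable PDO of order at most two does not couple fields whose levels differ by more than two.*
2. *If all fields have level at least two, then such a PDO satisfies $\det P_\tau=\det P_{\bar\tau}$.*
3. *In $V_{(l,k)}$, the set $\{(j):k\le j\le l\}$ is a line with coordinate $C_j$.*

**Proof.** Polynomials of degree at most two contain only the representations $(q/2,q/2)$ with $q\le2$. So such a PDO changes each of the two labels by at most one, and their difference by at most two. This proves 1.

Under the assumption of 2, it also shows that $P$ commutes with the operator $\gamma$ that equals $1$ on the summands $(A,A')$ and $-1$ on the summands $(A',A)$. This operator commutes with rotations and anticommutes with reflections. It therefore maps the spin $\tau$ to $\bar\tau$, so the two blocks are similar.

For $k=0$, claim 3 is part of Proposition 2. Let $k\ge1$ and fix a spacelike unit vector $e'\perp e$. Let $\mathcal M$ be the space of complex vectors fixed by the stabilizer $\mathrm O(2)$ of $e$ and $e'$. It meets each $(j)$ in one dimension and each $\overline{(j)}$ trivially.

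Let $P$ be homogeneous of degree $2n$, with eigenvalue function $f$, and let $C$ be the Casimir operator of $H$. On $\mathcal M$ we have $P(e)=\psi(C)$, where $\psi$ is the polynomial of degree less than $\dim\mathcal M$ with $\psi(C_j)=f((j))$.

Projection onto $(A,A')$ identifies $\mathcal M$ with the span of the weight vectors $|\nu,-\nu\rangle$, where $|\nu|\le A'$. The boost generator $J=J_3^L-J_3^R$ of the plane of $e$ and $e'$ acts on these vectors by $2\nu$. In this basis,
$$C=\text{const}+2J^L_3J^R_3+J_+^LJ_-^R+J_-^LJ_+^R$$
is tridiagonal, and all entries adjacent to the diagonal are nonzero.

If $\psi$ has degree $q$, then $\psi(C)$ has nonzero entries $q$ steps from the diagonal. So $\exp(\beta J)\psi(C)\exp(-\beta J)$ grows like $\exp(2q\beta)$ as $\beta\to\infty$. But this matrix is the restriction of $P(\exp(\beta J)e)$, which is $O(\exp(2n\beta))$. Hence $q\le n$. ∎

## E The lower bound at arbitrary order

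We prove the second half of Theorem 5. Put $\sigma=(s)$. By Corollary 4, we can write $\delta_\sigma=\sum_af_a$ with $f_a\in F_1(\lambda^a)$. Let $\Theta(f)$ be the second divided difference of the values $f((j))$ at the nodes $C_{s-2},C_{s-1},C_s$. Then $\Theta(\delta_\sigma)\ne0$.

**The case $d\ge5$.** Some field has $\Theta(f_a)\ne0$. By Lemma 9, it contains some but not all of the spins $(s-2),(s-1),(s)$. Its diagram $(l,k)$ is therefore of one of two kinds.

If $l\ge s$ and $k\in\{s-1,s\}$, then (5) shows that this field alone has dimension larger than $\dim V_s+\dim V_{s-2}$.

Otherwise, $l\in\{s-2,s-1\}$. By (5) with $l$ in place of $s$, this field has dimension at least $\dim V_{s-2}$, with equality only if it is $V_{s-2}$. A different field must contain $\sigma$. That field has dimension at least $\dim V_s$, with equality only if it is $V_s$.

**The case $d=4$.** Put $\bar f(\tau)=f(\bar\tau)$. The two functionals $f\mapsto(f-\bar f)(\sigma)$ and $f\mapsto\Theta(f-\bar f)$ are nonzero on $\delta_\sigma$. By Lemma 10, both vanish on $F_1(\lambda)$ for fields of level at least two. The remaining fields have dimension $(l+1)^2$ at level $0$, and $2(l+1)^2-2>(l+1)^2$ at level $1$.

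If $V$ contains a field of level $1$ with $l\ge s$, then $\dim V\ge 2s^2+4s>2s^2+2$, and we are done. Otherwise, the first functional shows that $V$ contains a field of level $0$ with $l\ge s$. The second functional vanishes on such fields, so $V$ also contains a field of level at most one with $l\in\{s-2,s-1\}$. This proves the inequality.

In the case of equality, $V$ is $V_s\oplus V_{s-2}$ up to twists by $\det$. The first field is untwisted because $\sigma$ must occur. The second is untwisted because $\Theta$ cannot vanish on all of $T_1(V)$. ∎

## F Lower bounds from the propagator

### F.1 Counting fields

**Proof of Proposition 7.** We may assume that $\sigma_1\ge2$. Let $V_\lambda$ be a carrier, and let $R$ be the component of $Q$ from $V_\lambda$ to itself. By Lemma 8, $\deg R\le p(N-1)+2$. Also, $R(ime)=c\,\Pi$, where $c\ne0$ and $\Pi$ is the orthogonal projection onto the spin $\sigma$.

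A boost generator $J$ is symmetric for $(\cdot,\cdot)$. Its largest eigenvalue is $\lambda_1$ on each constituent of $V_\lambda$ under the Lie algebra $\mathfrak g$. So the corresponding eigenspace $\mathcal U$ generates $V_\lambda$ under $\mathfrak g$. It is stable under the sum $\mathfrak p$ of the nonnegative eigenspaces of $\operatorname{ad}J$. Since $\mathfrak g=\mathfrak h+\mathfrak p$, it already generates $V_\lambda$ under $\mathfrak h$. Hence there is $u\in\mathcal U$ with $\Pi u\ne0$.

The vector $\theta u$ has $J$-eigenvalue $-\lambda_1$, and $\Pi\theta=\pm\Pi$. Therefore
$$\big(u,\ R(im\exp(\beta J)e)\,\theta u\big)=\pm c\,\exp(2\lambda_1\beta)\,(\Pi u,\Pi u).$$
This forces $\deg R\ge2\lambda_1\ge2\sigma_1$. ∎

### F.2 Counting components

We now prove Theorem 6. Let $\sigma=(s)$, let $V_{(l,k)}$ be a carrier, and define $R$ as above. We have $l\ge s\ge k$, and
$$\dim V_{\rm SH}=w_s+\sum_{j=0}^{s-1}(s-j)w_j .$$

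**Lemma 11.** *Let $S$ be a nonempty set of spins with $\sigma\notin S$, and suppose that $S\cup\{\sigma\}$ lies on a line of the carrier. Then $\deg R_\tau\ge2|S|$ for some $\tau\in S\cup\{\sigma\}$.*

**Proof.** Otherwise, the homogeneous components of $R$ of degree at least $2|S|$ vanish on all these spins. The function $\tau\mapsto R_\tau(im)$ on $S\cup\{\sigma\}$ is then a polynomial of degree less than $|S|$ in the coordinate of the line. It vanishes on $S$ but not at $\sigma$, which is impossible. ∎

We will combine this with the following observation. Suppose that $y_1>\dots>y_q>0$, and that numbers $n_1,\dots,n_q$ satisfy $\max_{v\in S}n_v\ge|S|$ for every nonempty set of indices $S$. Then
$$\sum_v n_vy_v\ge\sum_v v\,y_v, \tag{6}$$
with equality only if $n_v=v$ for all $v$. Indeed, the $v$-th smallest of the numbers is at least $v$, and the rearrangement inequality applies.

**The case $d\ge5$.** Consider the two sets of spins
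$$\mathcal R=\{(j):k\le j<s\},\qquad \mathcal C=\{(s,b):1\le b\le k\}.$$
Let $N_\tau'$ be the number of fields that contain $\tau$ or $\sigma$, so that $N'_\tau\ge\max(N_\tau,N_\sigma)$. By Lemmas 8, 9 and 11, we have $\max_{\tau\in S}N'_\tau\ge|S|$ for every nonempty subset $S$ of $\mathcal R$ or of $\mathcal C$.

Give $\sigma$ the weight $w_s$, give $(j)\in\mathcal R$ the weight $w_j$, and give $(s,b)\in\mathcal C$ the weight $w_{k-b}$. No weight exceeds the dimension of its spin, and the total weight is $\dim V_s$.

The dimension of any field is at least the sum of the weights of the spins it contains. By (5), the dimension of a field containing $\sigma$ is at least the total weight, and the carrier exceeds it by at least $(2s-2k+1)\dim V_{k-1}$. When we sum over the fields, each weight is thus counted $N'_\tau$ times. Applying (6) to $\mathcal R$ and to $\mathcal C$ gives
$$\begin{aligned}\dim V&\ge N_\sigma w_s+\sum_{j=k}^{s-1}(s-j)w_j+\sum_{j<k}(k-j)w_j+(2s-2k+1)\sum_{j<k}w_j\\&=\dim V_{\rm SH}+(N_\sigma-1)w_s+(s-k+1)\dim V_{k-1}.\end{aligned}$$
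This proves the inequality.

Equality forces $k=0$ and $N_\sigma=1$. Then $N'_{(j)}=N_{(j)}$ for $j<s$, and equality in (6) gives $N_{(j)}=s-j$. These spins already account for all of $\dim V$, so $V$ and $V_{\rm SH}$ have the same spins with the same multiplicities.

**The case $d=4$.** Consider the levels of the fields that contain $\sigma$ or $\bar\sigma$. Split this set of integers into maximal *runs* in which consecutive elements differ by at most two. By Lemma 10, the matrices $P_\sigma$ and $P_{\bar\sigma}$ are block diagonal, with one block for each run.

Exactly one run contributes the factor $r^2+m^2$ to $\det P_\sigma$, and the carrier belongs to it. Its contribution to $\det P_{\bar\sigma}$ is constant. By Lemma 10, applied to the compression of $P$ to the fields of this run, its least level is $0$ or $1$. Let $\kappa\le s$ be its largest level, and let $N_0$ be the number of its fields that contain $\sigma$.

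Cramer's rule for this block gives $\deg R_\sigma\le2N_0-2$. Each of these $N_0$ fields contains $(j)$ for $\kappa\le j\le s$, so $N_{(j)}\ge N_0$ for those $j$. By Lemmas 8, 10 and 11, we get $\max_{j\in S}N_{(j)}\ge|S|$ for every nonempty $S\subseteq\{\kappa,\dots,s-1\}$. By (6), the spins $(j)$ with $\kappa\le j\le s$ therefore contribute at least $\dim V_{\rm SH}-\Delta$ to $\dim V$, where
$$\Delta=\sum_{j<\kappa}(s-j)(2j+1)=s\kappa^2-\tfrac16(\kappa-1)\kappa(4\kappa+1).$$
If $\kappa=0$, this proves the inequality. Equality again forces $V$ and $V_{\rm SH}$ to have the same spins with the same multiplicities.

Now let $\kappa\ge1$. Write the positive levels of the run as $k_1<\dots<k_q=\kappa$, and put $k_0=0$. Each step $k_v-k_{v-1}$ is $1$ or $2$. A field of level $k_v$ in the run contains the spins $\overline{(j)}$ for $k_v\le j\le s$. We have not counted these yet, and their total dimension is $(s+1)^2-k_v^2$. Define
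$$\Psi(u)=\tfrac12u(s+1)^2-\tfrac16u(u+1)(u+2).$$
For $1\le u\le s$, a direct computation gives
$$\Psi(u)-\Psi(u-2)=(s+1)^2-u^2,\qquad\Psi(u)-\Psi(u-1)<(s+1)^2-u^2 .$$
So these additional spins contribute at least $\Psi(\kappa)$, and
$$\dim V-\dim V_{\rm SH}\ge\Psi(\kappa)-\Delta=\tfrac12\kappa\big((s+1-\kappa)^2-1\big)\ge0 .$$
The first inequality is strict. If $k_1=1$, this is because one of the steps is $1$. If $k_1=2$, then the run contains a field of level $0$, whose one-dimensional spin was not counted.

**The equality case.** In both cases, equality implies that $V$ has the same spins and multiplicities as $V_{\rm SH}$. A field with at least two rows contains a spin with at least two rows. So every field in $V$ is of the form $V_j$. The multiplicity of $V_j$ is then $N_{(j)}-N_{(j+1)}$, which gives $V\cong V_{\rm SH}$. ∎
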